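# How Accurate Can Private Consensus Be under Inherent Communication Noise? The Limit of Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately $N$ agents with linear feedback can agree on the average of their private references without secure links or shared keys. Differential privacy is required over an infinite horizon against passive eavesdroppers and coalitions of curious agents. These adversaries learn the agreed value and hear every broadcast through independent Gaussian noise of fixed variance. For linear Gaussian controllers with arbitrary memory on any connected graph, the infimum of the worst-case mean-square error is exactly $\Gamma$ times that of a trusted curator's Gaussian mechanism, where $\Gamma$ is the value of a semidefinite program. A finite pilot exchange followed by ordinary consensus approaches this limit, with link noise as its only source of randomness. Non-Gaussian injected noise improves it by at most a factor depending on the privacy parameters. Suppose further that all agents hear each other under free-space path loss and that any $m\ge1$ of them may collude. Then, for every placement, $\Gamma$ is within absolute constants of the sum over agents of the share of signal captured by their $m$ nearest neighbours. For lattice swarms and fixed $m$, the optimal error is of order $1/N$ on a line, $1/(N\log N)$ in the plane and $N^{-4/3}$ in space.

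## 1. Introduction

Agreement on a common speed, heading or waypoint is a basic step in the cooperative control of robots and aerial vehicles. The signals exchanged for this purpose also reveal the preference of each agent, both to eavesdroppers and to its teammates. Differential privacy (DP) is the standard way of limiting this disclosure (Dwork and Roth, 2014).

Most private consensus algorithms combine linear feedback with injected noise (Huang et al., 2012; Nozari et al., 2017). Their mean-square error is of order $1/N$, whereas a trusted curator achieves $1/N^2$. The gap is unavoidable when every message is read exactly (Beimel et al., 2008; Chan et al., 2012). Correlated perturbations close it (Sabater et al., 2022; Pathegama et al., 2026), but the correlation must first be set up out of the adversary's sight.

Physical channels offer another resource. Liu and Simeone (2020) used channel noise for privacy in federated learning. Ma et al. (2026a) brought this idea to cooperative control on trees, with a noise variance that grows with distance. Ma et al. (2026b) refined the channel model and asked to what extent such noise can guarantee privacy. Both papers study sufficient conditions for one controller. This leaves a basic question: what is the best that any linear feedback can obtain from inherent noise, and how does it depend on the geometry of the team?

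In this work, the question is answered for average consensus with passive adversaries, a public agreed value and independent Gaussian channel noises of fixed variance.

1. **An exact limit.** On every connected graph, the optimal error of linear Gaussian controllers is given by a semidefinite program. A finite preamble followed by ordinary consensus approaches it. Up to a factor independent of the network, the lower bound also covers arbitrary injected noise and nonlinear preprocessing of the references (Theorems 1–3).
2. **An explicit law.** Suppose that the adversary can hear each victim as well as any single agent does, and can overhear what the victim hears up to a constant loss. The limit is then determined, up to constants, by the shares of the agents' signals that it can intercept. Under a path-loss law with all-to-all reception and at least one curious agent, this holds for every placement (Theorem 4 and Corollary 1).
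3. **A threshold in the dimension.** For lattice swarms in free space and a fixed number of curious agents, the gain over independent perturbation is bounded on a line, of order $\log N$ in the plane and of order $N^{1/3}$ in space. These orders persist against an eavesdropper whose receiver is better than every agent's by any fixed factor (Corollary 1).

Several ingredients have earlier origins. Masking a message with a noisily shared random signal goes back to Maurer (1993); see Hua (2023) for an analogue version. The weights in Theorem 4 are those of maximal-ratio combining (Brennan, 1959). The lower bound uses a form of Tellegen's theorem for signal-flow networks (Fettweis, 1971). It gives a noisy counterpart of the observation that an agent is exposed when all its incoming and outgoing signals are heard (Mo and Murray, 2017). The restriction to linear feedback matters: coded nonlinear protocols can distil secret keys from channel noise (Maurer, 1993), and the lower bounds below do not apply to them.

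**Notation:** $\mathbf 1$ is the vector of ones, $\mathbf e_i$ is the $i$th basis vector and $\mathbf I$ is the identity. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. $X\succeq0$ means that $X$ is symmetric positive semi-definite. $\mathcal Q$ is the standard Gaussian tail function and $(u)_+=\max\{u,0\}$. The relation $u\asymp v$ means that $u/v$ lies between two positive constants.

## 2. Preliminaries and Problem Statement

### 2.1 Multi-agent Systems

Consider $N\ge2$ agents with scalar dynamics

$$x_i(t+1)=x_i(t)+u_i(t),\qquad i=1,\dots,N. \tag{1}$$

Agent $i$ holds a private reference $d_i\in\mathbb R$. The objective is to agree on $\bar d=\frac1N\sum_i d_i$. The neighbours of agent $i$ form the set $\mathcal N_i$.

**Assumption 1.** The communication graph is undirected and connected.

At time $t$, agent $k$ broadcasts a signal $s_k(t)$, which may be its state. Each neighbour $i$ receives a noisy copy $y_{ik}(t)$.

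**Definition 1.** A controller has *linear feedback* if

$$\begin{aligned}
s_i(t)&=w_i(t)+\sum_{\tau<t}\sum_{k\in\mathcal N_i}K_{ik}(t,\tau)\,y_{ik}(\tau),\\
x_i(t)&=w_i'(t)+\sum_{\tau<t}\sum_{k\in\mathcal N_i}K_{ik}'(t,\tau)\,y_{ik}(\tau).
\end{aligned} \tag{2}$$

The gains are deterministic, public and independent of $d$. The *local process* $(w_i,w_i')$ is any square-integrable process computed from $d_i$ and a private random seed. The controller is *linear Gaussian* if each local process is an affine function of $d_i$ plus a Gaussian process whose law does not depend on $d_i$.

Unrolling any linear recursion with such gains gives (2). The class therefore allows time-varying gains, unlimited memory, auxiliary messages and temporally correlated injected noise.

### 2.2 Communication Noise Model

The received signals are

$$y_{ik}(t)=s_k(t)+\eta_{ik}(t),\qquad \eta_{ik}(t)\sim\mathcal N(0,r_{ik}),\quad r_{ik}>0. \tag{3}$$

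The *precision* of a link is $g_{ik}=1/r_{ik}$, with $g_{ik}=0$ for non-neighbours. The team as a whole hears agent $k$ with precision $G_k=\sum_{j\in\mathcal N_k}g_{jk}$.

The main example is the path-loss law of Ma et al. (2026a),

$$r_{ik}=\sigma\|p_i-p_k\|^{2\alpha}+r,\qquad \sigma,r,\alpha>0, \tag{4}$$

where $\alpha=1$ in free space. Here the agents keep fixed relative positions $p_i\in\mathbb R^n$ while they agree on $x$. Variances that change with the state are allowed in Theorem 3(ii).

An *adversary* $A$ consists of a possibly empty coalition $\mathcal C$ of agents and an eavesdropper with index $0$. The coalition follows the controller and pools its information. The eavesdropper receives $y_{0k}(t)$ as in (3), with precision $g_{0k}\in[0,\infty]$, where $0$ means no reception and $\infty$ means exact reception. The adversary thus hears agent $k\notin\mathcal C$ with precision

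$$E_k^A=g_{0k}+\sum_{j\in\mathcal C}g_{jk}. \tag{5}$$

The designer knows only that $A$ belongs to a family $\mathcal A$.

**Assumption 2.** All channel noises, including the eavesdropper's, and all private seeds are mutually independent.

**Assumption 3.** The family $\mathcal A$ is finite, and each agent lies outside the coalition of at least one member. Moreover, $\underline E\triangleq\min_{A\in\mathcal A}\min_{k\notin\mathcal C}E_k^A>0$.

### 2.3 Differential Privacy

The *record* of an adversary contains the references and seeds of its coalition, everything it receives from time zero to infinity, and the agreed value $x^*$. A curious agent knows $x^*$ in any case. An eavesdropper obtains it by averaging whenever states are broadcast.

Fix $\epsilon>0$, $\delta\in(0,1)$ and $\theta>0$. Two laws $\mathsf P,\mathsf P'$ are called *close* if, for every event $S$,

$$\mathsf P(S)\le \mathrm e^\epsilon\mathsf P'(S)+\delta\quad\text{and}\quad \mathsf P'(S)\le \mathrm e^\epsilon\mathsf P(S)+\delta. \tag{6}$$

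Closeness is preserved by randomized post-processing and by weak limits of laws on $\mathbb R$.

**Definition 2.** A controller is *$(\epsilon,\delta)$-differentially private* if the following holds for every $A\in\mathcal A$ and $i\notin\mathcal C$. Whenever $d$ and $d'$ differ only in entry $i$, by at most $\theta$, the two laws of the record of $A$ are close.

**Lemma 1** (Balle and Wang, 2018). Let $\mu>0$ be the unique solution of

$$\mathcal Q(\epsilon/\mu-\mu/2)-\mathrm e^\epsilon\mathcal Q(\epsilon/\mu+\mu/2)=\delta.$$

Then $\mathcal N(0,v)$ and $\mathcal N(\Delta,v)$ are close if and only if $\Delta^2\le\mu^2v$.

A standard two-point argument gives a version for arbitrary laws.

**Lemma 2.** Suppose that two close laws on $\mathbb R$ have means differing by $\Delta$ and finite variances with average $v$. Then $\Delta^2\le\bar\mu^2v$, where

$$\bar\mu^2=\frac{4(\sinh^2(\epsilon/2)+\delta)}{1-\delta}.$$

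**Proof.** Write the laws as $(1\pm u)\,d\mathsf M$, where $\mathsf M$ is their average, and put $\tau=\tanh(\epsilon/2)$. Applying (6) to $\{u>\tau\}$ and $\{u<-\tau\}$ gives $\int(|u|-\tau)_+\,d\mathsf M\le\delta(1-\tau)$. Since $u^2\le\tau^2+(1+\tau)(|u|-\tau)_+$,

$$\int u^2\,d\mathsf M\le q\triangleq\tau^2+\delta(1-\tau^2).$$

The variance of $\mathsf M$ is $v+\Delta^2/4$, so the Cauchy–Schwarz inequality yields $\Delta^2/4\le q(v+\Delta^2/4)$. The claim follows from $4q/(1-q)=\bar\mu^2$. ∎

### 2.4 Problem Statement

**Problem 1.** Find a controller with linear feedback such that:

1. for every $d$, all states converge in mean square to a common random limit $x^*$;
2. the controller is $(\epsilon,\delta)$-differentially private.

Among these *admissible* controllers, minimize

$$J=\sup_{d\in\mathbb R^N}\mathbb E[(x^*-\bar d)^2].$$

By Lemma 1, a trusted curator who adds Gaussian noise to $\bar d$ needs the error

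$$J_0=\frac{\theta^2}{\mu^2N^2}.$$

Independent Gaussian perturbation of every reference gives $NJ_0$.

**Remark 1.** If a reference can be read from the final configuration, as an edge offset on a tree can, its variance is already constrained by Lemmas 1 and 2 whatever the channel. The channel becomes relevant when the target pools several references, and the average is the basic such target.

## 3. Main Results

In this section, a controller is constructed and its convergence and privacy are established. It is then shown to be optimal, and the optimal value is evaluated. Assumptions 1–3 are in force throughout unless stated otherwise.

### 3.1 Differentially Private Cooperative Control Algorithm

A *design* consists of a diagonal matrix $D$ and matrices $X_1,\dots,X_N$, all of size $N\times N$, such that

$$\begin{gathered}
X_k\succeq0,\qquad X_k\mathbf 1=0,\qquad [X_k]_{jj}=0\ \text{ for } j\notin\mathcal N_k\cup\{k\},\\
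D_{jj}\ge\sum_{k\in\mathcal N_j}r_{jk}[X_k]_{jj}.
\end{gathered} \tag{7}$$

Each $X_k$ can be written as $\sum_{l=1}^M a^{kl}(a^{kl})^\top$ with $M\le N-1$. The vectors $a^{kl}$ sum to zero and are supported on $\mathcal N_k\cup\{k\}$. The Cauchy–Schwarz inequality, applied to each of them, gives

$$[X_k]_{kk}\le G_k\sum_{j\in\mathcal N_k}r_{jk}[X_k]_{jj}. \tag{8}$$

By (7) and (8), the designs with $\operatorname{tr}D$ at most a given number form a compact set.

For an adversary $A$ and a vector $f\in\mathbb R^N$ vanishing on $\mathcal C$, define

$$V_A(f)=f^\top Df+\sum_{k\notin\mathcal C}\frac{f^\top X_kf}{E_k^A}. \tag{9}$$

A design is *feasible* if $V_A(f)\ge\|f\|_\infty^2$ for all such $A\in\mathcal A$ and $f$. Let

$$\Gamma=\min\{\operatorname{tr}D:\ (D,X_1,\dots,X_N)\text{ is a feasible design}\}. \tag{10}$$

For each $A$ and $i$, the condition $V_A(f)\ge f_i^2$ is a linear matrix inequality. Hence (10) is a semidefinite program. The design $D=\mathbf I$, $X_k=0$ is feasible, so the minimum exists and $\Gamma\le N$.

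**Algorithm 1: Private Consensus with Pilot Masks**

*Initialization.* Choose a feasible design, a pilot power $P>0$ and $c_0\in(0,1/N]$. Set

$$c(t)=\frac{c_0}{t+1},\qquad \kappa^2=\frac{\theta^2}{\mu^2}\Big(1+\frac1{P\underline E}\Big).$$

Every agent always broadcasts its state.

1. For $t=0,\dots,M$, all states are zero. Agent $i$ rescales the $M+1$ noise samples received from one neighbour into pilots $\xi_i^1,\dots,\xi_i^M\sim\mathcal N(0,P)$ and a variable $\zeta_i$ of variance $D_{ii}-\sum_{k\in\mathcal N_i}r_{ik}[X_k]_{ii}$.
2. At time $M+l$, for $l=1,\dots,M$, agent $k$ takes the state $\xi_k^l$. Its neighbour $i$ receives $y_{ik}^l$. Put $y_{ii}^l=\xi_i^l$.
3. At time $2M+1$, agent $i$ takes the state
$$q_i=d_i+\kappa\Big(\zeta_i+\sum_{l=1}^M\sum_{k\in\mathcal N_i\cup\{i\}}a_i^{kl}\,y_{ik}^l\Big).$$
4. For $t\ge2M+1$, agent $i$ applies
$$u_i(t)=c(t)\sum_{k\in\mathcal N_i}\big(y_{ik}(t)-x_i(t)\big).$$

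Algorithm 1 is a linear Gaussian controller that uses no private seed. Its analysis rests on the identity

$$q=d+\kappa\Big(\varphi+\sum_{k,l}a^{kl}\xi_k^l\Big),\qquad \varphi\sim\mathcal N(0,D). \tag{11}$$

Here $\varphi_i$ collects $\zeta_i$ and the weighted noises received by agent $i$ in Step 2. The vector $\varphi$ is independent of the pilots.

### 3.2 Convergence Analysis

Step 4 is the usual consensus law with diminishing gain; see Li and Zhang (2010).

**Theorem 1.** Under Algorithm 1, all states converge almost surely and in mean square to a common limit. With $R=\sum_i\sum_{k\in\mathcal N_i}r_{ik}$,

$$J=\frac1{N^2}\Big(\kappa^2\operatorname{tr}D+R\sum_{t>2M}c^2(t)\Big). \tag{12}$$

**Proof.** Each $a^{kl}$ sums to zero, so the pilots cancel in $\mathbf 1^\top q$. By (11), $\mathbf 1^\top(q-d)$ has mean zero and variance $\kappa^2\operatorname{tr}D$.

In Step 4, the sum of the states changes by $c(t)\sum_i\sum_{k\in\mathcal N_i}\eta_{ik}(t)$, because the graph is undirected. The sum is therefore a martingale bounded in $L^2$. It converges in both senses to a limit $Nx^*$, and $\mathbb E[(x^*-\bar d)^2]$ equals the right side of (12).

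Let $Z(t)$ be the squared distance from $x(t)$ to the span of $\mathbf 1$. The positive Laplacian eigenvalues lie in $[\lambda_0,N]$ for some $\lambda_0>0$, and $c(t)\le1/N$. With $\mathcal F_t$ generated by the noises before time $t$,

$$\mathbb E[Z(t+1)\mid\mathcal F_t]\le(1-\lambda_0c(t))Z(t)+Rc^2(t).$$

Thus $Z(t)+R\sum_{\tau\ge t}c^2(\tau)$ is a nonnegative supermartingale. Both $Z(t)$ and $\mathbb E Z(t)$ converge, the former almost surely, and $\sum_tc(t)\mathbb EZ(t)<\infty$. Since $\sum_tc(t)=\infty$, both limits are zero. ∎

### 3.3 Privacy Analysis

**Theorem 2.** Algorithm 1 is $(\epsilon,\delta)$-differentially private over the infinite horizon.

**Proof.** Fix $A\in\mathcal A$ and $i\notin\mathcal C$. Let $\mathcal S$ be the information held by $A$ after Step 2. Its law does not depend on $d_i$, and it determines $q_j$ for $j\in\mathcal C$. Let $q_H$ denote the remaining entries of $q$. All later signals, and $x^*$, are functions of $q$ and fresh noise. It therefore suffices to prove privacy for $(\mathcal S,q_H)$.

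Condition on $\mathcal S$. The pilots of the coalition are then known. The other pilots are independent Gaussian variables with variances $1/(E_k^A+1/P)$. The variables $\varphi_j$, $j\notin\mathcal C$, are independent of the pilots and of $\mathcal S$.

By (11), $q_H-d_H$ is conditionally Gaussian, with a mean determined by $\mathcal S$ and a covariance $\Sigma$. For every $f$ supported outside $\mathcal C$,

$$f^\top\Sigma f=\kappa^2\Big(f^\top Df+\sum_{k\notin\mathcal C}\frac{f^\top X_kf}{E_k^A+1/P}\Big)\ge\frac{\theta^2}{\mu^2}V_A(f)\ge\frac{\theta^2}{\mu^2}f_i^2 .$$

Hence $\Sigma-(\theta^2/\mu^2)\mathbf e_i\mathbf e_i^\top\succeq0$. The pair $(\mathcal S,q_H)$ can consequently be generated from the scalar $d_i+\mathcal N(0,\theta^2/\mu^2)$ without further use of $d_i$. Lemma 1 completes the proof. ∎

### 3.4 Optimality Analysis

It is now shown that every admissible controller gives rise to a feasible design. The key is a conservation law that removes the feedback loops.

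**Lemma 3.** Consider any controller (2) and any $T\ge1$. There are vectors $a^{kt}$, for $1\le k\le N$ and $0\le t<T$, which depend only on $T$ and the gains, sum to zero and are supported on $\mathcal N_k\cup\{k\}$, such that

$$x(T)+\sum_{k,t}a^{kt}s_k(t)=z(T), \tag{13}$$

where

$$z_i(T)=w_i'(T)+\sum_ta_i^{it}w_i(t)-\sum_t\sum_{k\in\mathcal N_i}a_i^{kt}\eta_{ik}(t).$$

**Proof.** For $t=T-1,\dots,0$ in turn, define

$$a_i^{kt}=-K_{ik}'(T,t)-\sum_{t<\tau<T}a_i^{i\tau}K_{ik}(\tau,t)\quad(i\in\mathcal N_k),\qquad a_k^{kt}=-\sum_{i\in\mathcal N_k}a_i^{kt},$$

and set the other entries to zero. Collecting the coefficient of each $y_{ik}(t)$ in (2) gives

$$x_i(T)+\sum_ta_i^{it}s_i(t)=w_i'(T)+\sum_ta_i^{it}w_i(t)-\sum_t\sum_{k\in\mathcal N_i}a_i^{kt}y_{ik}(t).$$

Substituting $y_{ik}=s_k+\eta_{ik}$ yields row $i$ of (13). ∎

The variable $z_i(T)$ involves only the local process of agent $i$ and the noise at its own receiver. The left side of (13) can be estimated by every adversary.

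**Theorem 3.**

(i) The infimum of $J$ over admissible linear Gaussian controllers is exactly $\Gamma J_0$. Algorithm 1 with an optimal design approaches it as $P\to\infty$ and $c_0\to0$.

(ii) Every admissible controller with linear feedback satisfies

$$J\ge\frac{\mu^2}{\rho\bar\mu^2}\,\Gamma J_0$$

with $\rho=1$. For any $\rho\ge1$, this bound also holds for non-Gaussian or state-dependent channel noises, provided that under every $d$ they have zero mean, are uncorrelated with each other and with the local processes, and have variances between their nominal values and $\rho$ times those values.

**Proof.** Theorems 1 and 2 give the upper bound in (i). For the lower bounds, take an admissible controller with $J<\infty$ and fix $\theta'\in(0,\theta)$. Summing the rows of (13) gives

$$\sum_ix_i(T)=\sum_iz_i(T). \tag{14}$$

*Step 1: choice of databases.* The mean of $z_i(T)$ depends on $d$ only through $d_i$. By (14), its increment when $d_i$ is raised by $\theta$ converges, as $T\to\infty$, to the corresponding increment of $N\mathbb Ex^*$. Denote this limit by $\Delta_i(d_i)$.

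For every $d$, $|N\mathbb Ex^*-\sum_jd_j|\le N\sqrt J$. By telescoping, the average of $\Delta_i(l\theta)$ over $l=0,\dots,L-1$ tends to $\theta$ as $L\to\infty$. Hence there is $d_i^0$ with $\Delta_i(d_i^0)\ge\theta'$. Let $\mathcal K$ be the cube $d^0+\{0,\theta\}^N$.

*Step 2: extraction of a design.* Put $X_k(T)=\sum_ta^{kt}(a^{kt})^\top$. Let $D_{ii}(T)$ be the variance of $z_i(T)$, averaged over $d\in\mathcal K$. By Lemma 3, these matrices satisfy (7).

The $z_i(T)$ are uncorrelated, so (14) gives $\limsup_T\operatorname{tr}D(T)\le N^2J$. By compactness, along a subsequence the matrices converge to a design $(D,X_1,\dots,X_N)$ with

$$\operatorname{tr}D\le N^2J. \tag{15}$$

All limits below are taken along this subsequence.

*Step 3: the adversary's statistic.* Fix $A\in\mathcal A$, an agent $i\notin\mathcal C$ and a vector $f$ vanishing on $\mathcal C$. For $k\notin\mathcal C$, let $\tilde s_k(t)$ be the precision-weighted average of the adversary's copies of $s_k(t)$. Its error has variance $1/E_k^A$ in case (i), and at most $\rho/E_k^A$ in case (ii). For $k\in\mathcal C$, put $\tilde s_k=s_k$. The statistic

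$$Y_T=f^\top\Big(x^*\mathbf 1+\sum_{k,t}a^{kt}\tilde s_k(t)\Big)$$

is a function of the record. By (13),

$$Y_T=f^\top z(T)+\sum_{k\notin\mathcal C}\sum_t(f^\top a^{kt})\big(\tilde s_k(t)-s_k(t)\big)+f^\top\big(x^*\mathbf 1-x(T)\big). \tag{16}$$

The last term tends to zero in mean square for each $d\in\mathcal K$. The errors $\tilde s_k(t)-s_k(t)$ involve only noises at the adversary's receivers. They are therefore uncorrelated with each other and with $z_j(T)$ for $j\notin\mathcal C$.

Across any edge of $\mathcal K$ in direction $i$, the two laws of $Y_T$ are close. The difference of their means tends to $f_i\Delta_i(d_i^0)$.

*Step 4: feasibility.* In case (i), the sum of the first two terms of (16) is Gaussian. Its variance does not depend on $d$ and tends to $V_A(f)$. After a common centring, the two laws converge weakly to $\mathcal N(0,V_A(f))$ and $\mathcal N(f_i\Delta_i(d_i^0),V_A(f))$. Lemma 1 gives

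$$\theta'^2f_i^2\le\mu^2V_A(f).$$

In case (ii), apply Lemma 2 on each edge in direction $i$ and average over these edges. Letting $T\to\infty$ gives

$$\theta'^2f_i^2\le\rho\bar\mu^2V_A(f).$$

The design does not depend on $A$, $i$ or $f$. It therefore becomes feasible after multiplication by $\mu^2/\theta'^2$ in case (i), or by $\rho\bar\mu^2/\theta'^2$ in case (ii). Combining this with (10) and (15), and letting $\theta'\to\theta$, proves both bounds. ∎

**Remark 2.** If $\mathcal A$ contains an eavesdropper who hears every broadcast exactly and has no coalition, feasibility forces $D\succeq\mathbf I$ and $\Gamma=N$. Perturbing each reference once is then optimal among all linear Gaussian controllers. This parallels the conclusion of Nozari et al. (2017) for their Laplace family. Any value $\Gamma<N$ is a gain due to inherent noise.

### 3.5 Dependence on the Network Geometry

Let $\bar E_i$ be the largest $E_i^A$ over adversaries with $i\notin\mathcal C$. Define

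$$\beta_i=\min\Big\{1,\frac{\bar E_i}{G_i}\Big\},\qquad B=\sum_i\beta_i,\qquad \chi=\max_i\sum_{j\in\mathcal N_i}\Big(\frac{g_{ji}}{G_i}\Big)^2 .$$

The *interception ratio* $\beta_i$ compares how well the adversary and the whole team hear agent $i$. The next assumption describes an adversary that can listen from close to its victim.

**Assumption 4.** There is $b>0$ such that, for each $i$, some $A\in\mathcal A$ with $i\notin\mathcal C$ satisfies

$$E_i^A=\bar E_i\ge\max_{j\in\mathcal N_i}g_{ji},\qquad E_k^A\ge g_{ik}/b\quad\text{for all }k\notin\mathcal C\cup\{i\}.$$

**Theorem 4.** Under Assumptions 1–4,

$$\frac{B}{1+(1+b)\max_i\beta_i}\ \le\ \Gamma\ \le\ \min\Big\{21B,\ \big(\sqrt B+\sqrt{N\chi}\big)^2\Big\}. \tag{17}$$

Both upper bounds are achieved by designs with at most one pilot per agent.

**Proof.** *Lower bound.* Take a feasible design and put $\ell_i=\sum_{j\in\mathcal N_i}r_{ji}[X_i]_{jj}$. By (7), $\sum_i\ell_i\le\operatorname{tr}D$. Use $f=\mathbf e_i$ and the adversary given by Assumption 4. By (7) and (8),

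$$1\le D_{ii}+\frac{[X_i]_{ii}}{\bar E_i}+b\sum_{k\in\mathcal N_i}r_{ik}[X_k]_{ii}\le(1+b)D_{ii}+\frac{G_i\ell_i}{\bar E_i}.$$

Multiplying by $\beta_i$ gives $\beta_i\le(1+b)\beta_iD_{ii}+\ell_i$. Summing over $i$ proves the lower bound.

*Construction.* Define a matrix $W$ and the $X_k$ as follows. If $\beta_k<1$, let

$$W_{kj}=\frac{g_{jk}}{G_k},\qquad a^k=\sqrt{\bar E_k}\,\Big(\mathbf e_k-\sum_jW_{kj}\mathbf e_j\Big),\qquad X_k=a^k(a^k)^\top .$$

In this case $\sum_{j\in\mathcal N_k}r_{jk}[X_k]_{jj}=\beta_k$. If $\beta_k=1$, let $X_k$ and row $k$ of $W$ be zero. For numbers $\omega_j>0$ chosen below, set

$$D_{jj}=\sum_{k\in\mathcal N_j}r_{jk}[X_k]_{jj}+1_{\{\beta_j=1\}}+\omega_j .$$

This is a design with $\operatorname{tr}D=B+\sum_j\omega_j$.

Fix $A$ and a vector $f$ vanishing on $\mathcal C$. Let $W'$ be $W$ with the rows in $\mathcal C$ set to zero, and put $h=f-W'f$. Then $h$ vanishes on $\mathcal C$. For $k\notin\mathcal C$ with $\beta_k<1$, one has $f^\top X_kf/E_k^A\ge h_k^2$. If $\beta_k=1$, then $h_k=f_k$ and the indicator in $D_{kk}$ supplies $h_k^2$. Therefore

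$$V_A(f)\ge\|h\|^2+\sum_j\omega_jf_j^2. \tag{18}$$

*The bound involving $\chi$.* Take $\omega_j=\omega=\sqrt{\chi B/N}$. Since $f_i=h_i+(W'f)_i$, the Cauchy–Schwarz inequality and (18) give $f_i^2\le(1+\chi/\omega)V_A(f)$. Scaling the design by this factor makes it feasible, so

$$\Gamma\le(1+\chi/\omega)(B+N\omega)=\big(\sqrt B+\sqrt{N\chi}\big)^2.$$

*The bound $21B$.* Take $\omega_j=\beta_j$. The ratios may now vary over many scales. Split $W'=U+U'$, where $U$ keeps the entries $W'_{kj}$ with $\beta_j\le\beta_k/4$. The matrix $U$ is nilpotent, and $f=Uf+h+U'f$. Hence

$$f_i=\gamma^\top h+\pi^\top f,\qquad \gamma^\top=\sum_{t\ge0}\mathbf e_i^\top U^t,\qquad \pi^\top=\gamma^\top U'. \tag{19}$$

The rows of $W'$ sum to at most one, and Assumption 4 gives $W'_{kj}\le\beta_k$. The vector $\mathbf e_i^\top U^t$ has total mass at most one and is supported on $\{j:\beta_j\le4^{-t}\beta_i\}$. For $t\ge1$, it follows that its entries are at most $4^{-(t-1)}$, so its norm is at most $2^{-(t-1)}$. Its $i$th entry is zero. Consequently,

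$$\|\gamma\|^2\le1+2^2=5.$$

Next, $\gamma_k$ is the expected number of visits to $k$ by the killed Markov chain that starts at $i$ and has transition matrix $U$. Along each path of this chain, $\beta$ falls by a factor of at least four per step. The values below $4\beta_j$ on a path thus sum to at most $\frac{16}3\beta_j$. This gives

$$\pi_j\le\sum_{k:\ \beta_k<4\beta_j}\gamma_k\beta_k\le\frac{16}3\beta_j .$$

Also, $\pi^\top\mathbf 1\le\gamma^\top(\mathbf I-U)\mathbf 1=1$. Hence $\sum_j\pi_j^2/\beta_j\le16/3$.

By (18), (19) and the Cauchy–Schwarz inequality, $f_i^2\le(5+\frac{16}3)V_A(f)$. Scaling the design yields $\Gamma\le\frac{31}3\cdot2B\le21B$. ∎

**Remark 3.** In this construction, agent $k$ adds its pilot to its reference, and its listeners jointly subtract their best unbiased estimate of it. The sum is disturbed only by the team's estimation error, of variance $1/G_k$. The reference is masked by the adversary's estimation error, of variance about $1/\bar E_k$ or more. Many poor receivers can therefore outweigh one good receiver.

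**Corollary 1.** Let the graph be complete, with the path-loss law (4). Let $\mathcal A$ consist of all coalitions of $m$ agents, each aided by an eavesdropper with $g_{0k}=g_0<\infty$ for all $k$. Assume that $1\le m\le N-1$, or that $m=0$ and $g_0\ge1/r$.

(i) For every placement of the agents,

$$\frac{B}{2+4^\alpha}\le\Gamma\le21B,$$

and $\bar E_i$ is $g_0$ plus the sum of $g_{ji}$ over the $m$ nearest neighbours of $i$.

(ii) If the agents occupy the lattice $\{1,\dots,L\}^n$, with $N=L^n$, then

$$\Gamma\asymp\begin{cases}N,&2\alpha>n,\\[2pt] N\log(m+2)/\log N,&2\alpha=n,\\[2pt] N^{2\alpha/n}(m+1)^{1-2\alpha/n},&2\alpha<n.\end{cases} \tag{20}$$

The constants depend only on $n,\alpha,\sigma,r,g_0$. With these parameters fixed, $\Gamma/B\to1$ along any sequence $(N,m)$ for which the right side of (20) is $o(N)$.

**Proof.** (i) For $m=0$, Assumption 4 holds with $b=1$. For $m\ge1$, the coalition that hears $i$ best contains a nearest neighbour $j$ of $i$. For every $k\ne i$,

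$$\|p_j-p_k\|\le\|p_j-p_i\|+\|p_i-p_k\|\le2\|p_i-p_k\|.$$

Thus $g_{jk}\ge4^{-\alpha}g_{ik}$ for $k\ne i,j$, and Assumption 4 holds with $b=4^\alpha$. Theorem 4 applies.

(ii) The $l$th nearest neighbour of any agent is at distance $\asymp l^{1/n}$. Indeed, a ball of radius $s\ge1$ contains at most $(3s)^n$ lattice points, and every agent lies in a subcube with $\lceil(l+1)^{1/n}\rceil$ points per side.

Put $S(k)=\sum_{l=1}^kl^{-2\alpha/n}$. Uniformly in $i$,

$$G_i\asymp S(N),\qquad \bar E_i\asymp S(m+1),\qquad \beta_i\asymp S(m+1)/S(N).$$

Together with (i), this gives (20).

If the right side of (20) is $o(N)$, then $\max_i\beta_i\to0$ and $S(N)\to\infty$. Since $l^{-2\alpha/n}\to0$,

$$\chi\asymp S(N)^{-2}\sum_{l\le N}l^{-4\alpha/n}=o\big(1/S(N)\big).$$

Hence $N\chi=o(B)$, and both sides of (17) are $(1+o(1))B$. ∎

**Remark 4.** An unbounded gain against a strong eavesdropper needs many listeners. Let the only adversary be an eavesdropper who hears every agent at least as well as the best link does. Then $b=1$ and $\beta_i\ge1/|\mathcal N_i|$. On a tree, the mean degree is below two, so $B>N/2$ and $\Gamma>N/6$. In this setting, a tree topology limits the gain of linear Gaussian controllers to a factor of six.

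### 3.6 Worked Examples

In the following examples, the graph is complete, $g_0=0$ and any $m\ge1$ agents may collude.

**A compact team.** Let $N\ge3$ and let all links have variance $r$. Averaging an optimal design over permutations of the agents gives

$$D=\lambda\mathbf I,\qquad rX_k=u\,\frac{(N\mathbf e_k-\mathbf 1)(N\mathbf e_k-\mathbf 1)^\top}{N-1}+v\,\frac{\Pi_k}{N-2}.$$

Here $\Pi_k$ projects onto $\{\mathbf e_k,\mathbf 1\}^\perp$, and $u,v\ge0$ with $u+v\le\lambda$. On the agents outside $\mathcal C$, the form $V_A$ has the eigenvalues

$$\lambda+\frac{um}{N-1}+\frac{v(N-m-1)}{(N-1)(N-2)},\qquad \lambda+\frac{uN^2}{m(N-1)}+\frac{v\big(N-m-\frac N{N-1}\big)}{m(N-2)},$$

on the constant vector and its orthogonal complement respectively. Both are largest at $u=\lambda$, $v=0$. Feasibility requires the diagonal entries of the inverse matrix to be at most one, which gives

$$\Gamma=\frac N{N-m}\left[\frac{N-1}{N-1+m}+\frac{m(N-1)(N-m-1)}{N^2+m(N-1)}\right].$$

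For three robots and $m=1$, $\Gamma=14/11$, compared with $3$ for independent perturbation. For $N=100$ and $m=1$, $\Gamma\approx1.97$, compared with $100$. For fixed $m$, $\Gamma\to m+1$ as $N\to\infty$. For $m=N-1$, $\Gamma=N/2$.

**Lattice swarms in free space.** For $\alpha=1$ and fixed $m,\epsilon,\delta,\theta$, Theorem 3 and Corollary 1 give the following orders over all admissible controllers with linear feedback.

| Swarm | $\Gamma$ | Optimal mean-square error |
|---|---|---|
| Line | $N$ | $1/N$ |
| Plane | $N/\log N$ | $1/(N\log N)$ |
| Space | $N^{2/3}$ | $N^{-4/3}$ |

In the plane, $G_i\sim(\pi/\sigma)\ln N$ for all but a vanishing fraction of the agents, and $G_i\asymp\ln N$ for the rest. For $m=1$, it follows that

$$\Gamma\sim\frac{\sigma}{\pi(\sigma+r)}\,\frac N{\ln N}.$$

**An uneven formation.** Place the agents on a line at $p_i=2^i$, with $m=1$. Agent $i\ge2$ is heard comparably well by all $i-1$ agents before it, while the later agents contribute a geometric series. Thus $\beta_i\asymp1/i$, and Corollary 1(i) gives $\Gamma\asymp\log N$. Spacing alone can therefore move $\Gamma$ from order $N$ to order $\log N$.

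## 4. Conclusion

This paper has determined the value of inherent noise for private average consensus with linear feedback, under independent Gaussian channel noises and passive adversaries. For linear Gaussian controllers, the optimal error is given exactly by a semidefinite program and is approached with link noise as the only randomness. Under a path-loss law with all-to-all reception and curious agents, it is governed by the sum of the interception ratios. Against a fixed number of curious agents, the gain of a lattice swarm is unbounded exactly when $2\alpha\le n$. No constraint on power or convergence time has been imposed, and only a lower bound has been proved for state-dependent variances. The exact limits in those settings remain open.
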